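# Byzantine-Robust Descent Is Easier Than Robust Mean Estimation: Optimal Error Floors with Stateless Workers

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study Byzantine-robust federated learning with stateless workers, where the server aggregates the $N$ gradients of each round and applies Nesterov's momentum to the result. The known guarantees for this architecture have an error floor proportional to the trace of the gradient covariance $\Sigma$. We show that the trace can be replaced by the Frobenius norm. Our aggregation rule selects messages with nearly equal pairwise inner products and averages the shortest of them. For every fixed Byzantine fraction below one half and under an anti-concentration condition on the noise, its floor is $O(\|\Sigma\|+\|\Sigma\|_F/\sqrt N)$ against adversaries who know everything except the honest noise of the current round. Against omniscient adversaries, its floor is $O(\|\Sigma\|+\operatorname{tr}\Sigma/N)$. We prove matching lower bounds for every Gaussian noise law and all rules whose normalized variance is polynomial in $N$. Every translation-equivariant rule, including Krum, the medians, and the spectral filters, pays the trace even when the adversaries send constant vectors. Finally, aggregating two rounds together attains the Frobenius floor against omniscient adversaries as well.

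**Index Terms—** Federated learning, Byzantine resilience, stateless workers, error floor, lower bounds.

## I. Introduction

Federated learning (FL) trains a shared model from gradients that workers compute on private data. Some workers may be Byzantine and upload arbitrary vectors. Devices that participate intermittently also cannot be expected to keep state between rounds. The Byrd-NAFL algorithm of Xu et al. [1] meets both constraints. The workers upload stochastic gradients, and the server applies a robust aggregation rule followed by Nesterov's momentum.

The analysis in [1] asks little of the rule. Its output needs a controlled second moment and, in expectation, a positive inner product with the true gradient. This condition, called soft Byzantine resilience, goes back to [2]. It is usually verified by proving the stronger statement that the output is close to the honest mean. The estimation error then becomes the error floor, which grows linearly with the model dimension for isotropic noise.

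Descent, however, is insensitive to bias that is orthogonal to the gradient. We therefore ask how small the floor can be for a rule designed for alignment alone.

### A. Related Works

*a) Byzantine resilience:* Krum [2], the geometric median [3], coordinate-wise rules [4], and their mixed versions [5] have floors of order $\operatorname{tr}\Sigma$ at a fixed Byzantine fraction. The spectral rules SMEA [6] and CAF [7] are governed by the top eigenvalue of the empirical honest covariance. For Gaussian noise they give $\|\Sigma\|+\operatorname{tr}\Sigma/N$, which is the best previous floor for this architecture that we know of. The attacks in [8], [9] exploit the room left by the honest noise.

The lower bounds in [10], [11] are worst cases over noise laws with a given total variance, so they do not separate the norms of $\Sigma$. Recent work on acceleration [12] and random projection [13] also builds on the estimation error of the rule. Inner products have been used to screen updates [14], [15], but to our knowledge without a guarantee below the trace.

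Other resources can lower the floor. Worker-side momentum averages out sampling noise [10], and a server with long-term state can run streaming estimators for i.i.d. contamination [16]. Our lower bounds concern the architecture of [1], whose rule uses neither.

*b) High-dimensional statistics:* Deleting the diagonal of a Gram matrix is a known way to improve dimension dependence in testing [17] and clustering [18]. The closest statistical work is [19], which uses inner products for robust mean *testing* and separates oblivious from adaptive contamination. A test returns one bit, whereas an aggregation rule must return a descent direction.

Our polynomial-time selection adapts spectral filtering for corrupted graph nodes [20]. Our Frobenius lower bound uses moment matching along a hidden direction, as in [21]. The scale $\sqrt{\epsilon d/N}$ behind our trace lower bounds also appears in the sensitivity bounds of [22].

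### B. Our Contributions

Define
$$
\Lambda_F=\|\Sigma\|+\frac{\|\Sigma\|_F}{\sqrt N},\qquad
\Lambda_{\rm tr}=\|\Sigma\|+\frac{\operatorname{tr}\Sigma}{N},\qquad
\Lambda_{\rm gm}=\sqrt{\|\Sigma\|\Lambda_{\rm tr}},
\tag{1}
$$
so that $\Lambda_F\le2\Lambda_{\rm gm}\le2\Lambda_{\rm tr}$. We call an adversary *blind* if it cannot see the honest noise of the current round. Table I summarizes the results.

- We give one rule with floor $O(\Lambda_F)$ against blind adversaries and $O(\Lambda_{\rm tr})$ against omniscient ones. With finite variance as the only condition on the noise law, the blind floor is $O(\Lambda_{\rm gm})$. For $\Sigma=I_d$ and $d\ge N$, both blind bounds improve $d/N$ to $\sqrt{d/N}$.
- We prove matching lower bounds, and we show that they apply to convergence guarantees for every momentum factor.
- We prove that no translation-equivariant rule achieves the improvement, and that one extra round extends it to omniscient adversaries.

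**Table I.** Floors for Gaussian noise at a fixed Byzantine fraction, when $\operatorname{tr}\Sigma/\|\Sigma\|$ and the normalized variance (10) are polynomial in $N$.

| Aggregation | Blind | Omniscient |
|---|---|---|
| Guarantee in [1] | $O(\operatorname{tr}\Sigma)$ | $O(\operatorname{tr}\Sigma)$ |
| Best translation-equivariant rule | $\Theta(\Lambda_{\rm tr})$ | $\Theta(\Lambda_{\rm tr})$ |
| Best rule | $\Theta(\Lambda_F)$ | $\Theta(\Lambda_{\rm tr})$ |
| Best two-round rule | $\Theta(\Lambda_F)$ | $\Theta(\Lambda_F)$ |

**Organization.** Section II sets up the model, Section III states the rule and the results, and Section IV concludes. The proofs are in the appendices.

## II. Problem Description and Preliminaries

### A. Federated Learning with Stateless Workers

There are $N$ workers. An unknown set $\mathcal H$ of $H$ workers is honest, and its complement $\mathcal B$ has size $B=N-H$. We write $\epsilon=B/N\in(0,1/2)$. The server minimizes the honest loss $f:\mathbb R^d\to\mathbb R$.

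**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $\Delta=f(x_0)-\inf f<\infty$.

In round $k$, the server broadcasts $x_k$ and receives $g_1,\dots,g_N$. When discussing one round, we condition on the past and write $\mu=\nabla f(x_k)$ and $\xi_n=g_n-\mu$. The set $\mathcal H$ is fixed before the noise is drawn.

**Assumption 2 (Honest gradients).** The vectors $\xi_n$, $n\in\mathcal H$, are independent, and $\frac1H\sum_{n\in\mathcal H}\mathbb E[\xi_n\xi_n^\top]\preceq\Sigma$.

The matrix $\Sigma$ includes both sampling noise and heterogeneity. Under the conditions of [1, Lemma S1], one may take $\operatorname{tr}\Sigma\le\sigma^2+\omega^2$. If $\Sigma$ changes across rounds, its norms below stand for uniform upper bounds. The next condition is needed only for the Frobenius upper bound.

**Assumption 3 (Anti-concentration).** There is $\kappa>0$ such that, for all $n\in\mathcal H$, $u\in\mathbb R^d$, $y\ne0$, and $t>0$,
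$$
\mathbb P\big(|y+\langle u,\xi_n\rangle|\le t|y|\big)\le\kappa t .
\tag{2}
$$

This holds with $\kappa=2$ when all one-dimensional marginals of $\xi_n$ are symmetric and unimodal, since their densities are at most $1/(2|z|)$ at $z\ne0$. Gaussian and multivariate Student noise are examples.

### B. Soft Byzantine Resilience

The Byzantine workers may collude. They know $f$, $\mu$, the noise laws, the rule, and the entire past.

- **Omniscient** adversaries also see the honest messages of the current round.
- **Blind** adversaries send messages that are independent of $(\xi_n)_{n\in\mathcal H}$. This models private uplinks.

An *input* consists of $\mathcal H$, $\mu$, and a joint law of the messages. It is *Gaussian* if the honest messages are i.i.d. $\mathcal N(\mu,\Sigma)$. A *rule* is a measurable, possibly randomized map $A=A(g_1,\dots,g_N)\in\mathbb R^d$. It has **floor** $\nu^2$ with constants $(\rho,c_1,c_2)$, where $\rho\in(0,1]$, if every input in the class considered satisfies
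$$
\langle\mathbb EA,\mu\rangle\ge\rho\,(\|\mu\|^2-\nu^2),
\tag{3}
$$
$$
\mathbb E\|A\|^2\le c_1\|\mu\|^2+c_2 .
\tag{4}
$$
Soft $\gamma$-Byzantine resilience [1] is the case $\nu=0$ and $\rho=1-\sin\gamma$.

### C. Revisiting Server-Side Momentum

Given the aggregate $A_k$, a stepsize $\eta$, and a momentum factor $\beta\in[0,1)$, Byrd-NAFL sets $z_0=0$ and
$$
z_{k+1}=\beta z_k+A_k,\qquad x_{k+1}=x_k-\eta(\beta z_{k+1}+A_k).
\tag{5}
$$
Let $\phi_\beta=(2\beta^2-\beta+1)/(1-\beta)$. By [1, Corollary S1], Assumption 1, conditions (3)–(4), and $\eta\le(1-\beta)\rho/(Lc_1\phi_\beta)$ imply
$$
\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le
\frac{2(1-\beta)\Delta}{\rho\eta K}+\frac{L\phi_\beta c_2}{(1-\beta)\rho}\,\eta+2\nu^2 .
\tag{6}
$$

## III. Gram Consensus and Its Convergence Analysis

### A. The GramCon Rule

For $\tau\in\mathbb R$, let $Y^\tau$ be the $N\times N$ matrix with zero diagonal and entries $Y^\tau_{ij}=\langle g_i,g_j\rangle-\tau$ for $i\ne j$. The discrepancy of a set $\mathcal I$ at level $\tau$ is
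$$
\operatorname{disc}(\mathcal I,\tau)=\max_{x,y\in[-1,1]^{\mathcal I}}x^\top Y^\tau_{\mathcal I\mathcal I}\,y .
\tag{7}
$$

**Lemma 1 (Selection).** From the messages and $B$, one can compute $(\mathcal I,\tau)$ such that
$$
|\mathcal I|\ge B+\alpha N,\qquad
\operatorname{disc}(\mathcal I,\tau)\le C_0\min_{|\mathcal J|=H,\ \tau'\in\mathbb R}\operatorname{disc}(\mathcal J,\tau').
\tag{8}
$$
For $\epsilon<1/2$, exhaustive search gives $\alpha=1-2\epsilon$ and $C_0=1$. For $\epsilon<1/3$, a procedure with $O(N^2d)+\operatorname{poly}(N)$ arithmetic operations and $\operatorname{poly}(N)$ eigendecompositions of $N\times N$ matrices gives $\alpha=(1-3\epsilon)/8$ and $C_0=16/\alpha^3$.

**Algorithm 1: Gram consensus (GramCon)**

1. Select $(\mathcal I,\tau)$ by Lemma 1, and set $m=\lceil\alpha N\rceil$.
2. Let $\mathcal S$ index the $m$ messages of smallest norm in $\mathcal I$.
3. Return $A=\frac1m\sum_{n\in\mathcal S}g_n$.

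A message $g$ harms descent only through $\langle g,\mu\rangle$. If $g$ was chosen blindly, every honest message provides an independent measurement of this number. A set of small discrepancy therefore consists of messages that are aligned with $\mu$ on average, whoever sent them. The trace enters only through the diagonal of the Gram matrix, which (7) omits. Step 2 controls the second moment.

### B. Theoretical Results

Below, $C$ denotes a constant that depends only on $\epsilon$, and also on $\kappa$ where Assumption 3 is used. It may change from line to line.

**Theorem 1 (Upper bounds).** Suppose Assumption 2 holds and $m\ge6$. GramCon satisfies (3)–(4) with $\rho=1/2$, $c_1=C$, $c_2=C\Lambda_{\rm tr}$, and $\nu^2=C\Lambda$, where

- (a) $\Lambda=\Lambda_{\rm tr}$ against omniscient adversaries;
- (b) $\Lambda=\Lambda_{\rm gm}$ against blind adversaries;
- (c) $\Lambda=\Lambda_F$ against blind adversaries under Assumption 3.

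The rule needs to know neither $\Sigma$ nor which case applies. Substituting
$$
\frac{\eta}{1-\beta}=\min\left\{\frac{\rho}{Lc_1\phi_\beta},\sqrt{\frac{\Delta}{L\phi_\beta c_2K}}\right\}
$$
into (6) and using $\|\Sigma\|\le\Lambda$ gives the following rate.

**Corollary 1.** Under Assumption 1 and in each case of Theorem 1, Byrd-NAFL with GramCon satisfies
$$
\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le
C\left(\frac{\phi_\beta L\Delta}{K}+\sqrt{\frac{\phi_\beta L\Delta\operatorname{tr}\Sigma}{NK}}+\Lambda\right).
\tag{9}
$$

Thus the lower floor comes with the full linear speedup in $N$.

**Theorem 2 (Lower bounds).** Fix $\epsilon\in(0,1/2)$ and an integer $q\ge0$. There are $c>0$ and $N_0$, depending only on $(\epsilon,q)$, with the following property. Let $N\ge N_0$, and let $d$ and $\Sigma\ne0$ be arbitrary. Suppose a rule, which may depend on $\Sigma$, satisfies (4) on all Gaussian inputs and (3) on those with $\|\mu\|>\nu$, where
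$$
\frac{c_1+c_2/\|\Sigma\|}{\rho^2}\le N^q .
\tag{10}
$$

- (a) If this holds against blind adversaries, then $\nu^2\ge c\Lambda_F$.
- (b) If this holds against omniscient adversaries, then $\nu^2\ge c\Lambda_{\rm tr}$.

Moreover, if (3)–(4) hold on all Gaussian inputs against omniscient adversaries, then, for every $N$ and without (10),
$$
\nu^2\ge\frac{B}{NH}\operatorname{tr}\Sigma .
\tag{11}
$$

GramCon satisfies (10) whenever $\operatorname{tr}\Sigma/\|\Sigma\|$ is polynomial in $N$. It is then optimal up to constants against both adversaries at once. By (11), no rule is soft $\gamma$-Byzantine resilient at every gradient against omniscient adversaries.

A rule is *translation-equivariant* if $A(g_1+x,\dots,g_N+x)=A(g_1,\dots,g_N)+x$ for all $x$. The rules of [2]–[7] have this property.

**Theorem 3 (Equivariant rules).** Let $A$ be translation-equivariant, with a finite second moment on i.i.d. $\mathcal N(0,\Sigma)$ messages. There is a Gaussian input in which the Byzantine workers send constant vectors and
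$$
\|\mu\|^2\ge\epsilon\operatorname{tr}\Sigma/N,\qquad\mathbb EA=0 .
$$

The next result transfers these lower bounds to the algorithm. It shows that (3) is necessary for a guarantee of the form (6).

**Proposition 1.** Fix $\beta$, $L$, $\Sigma$, a class of adversaries, and a rule with finite second moments on Gaussian inputs. Suppose that, for every problem satisfying Assumption 1 with $\mathcal N(0,\Sigma)$ noise, all $K$, and all sufficiently small $\eta$, the iterates (5) obey
$$
\frac1K\sum_{k<K}\mathbb E\|\nabla f(x_k)\|^2\le\frac{(1-\beta)\Delta}{\rho\eta K}+C'\eta+\nu^2,
$$
with $C'$ independent of $K$ and $\eta$. Then (3) holds on every Gaussian input with $\|\mu\|>\nu$.

Even an omniscient adversary cannot see the noise of the next round. A *two-round rule* queries the same model twice, with fresh mini-batches and the same honest workers, and aggregates the $2N$ messages.

**Theorem 4 (Two rounds).** Suppose Assumption 2 holds and $N-2B\ge6$. There is a deterministic two-round rule that satisfies the conclusions of Theorem 1(b) and (c) against omniscient adversaries. Conversely, Theorem 2(a) holds for all two-round rules.

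## IV. Concluding Remarks

We have determined the order of the optimal floor for per-round aggregation followed by server-side momentum. Against blind adversaries, or with two-round aggregation, descent continues at gradients far smaller than the worst-case bias of every translation-equivariant estimator.

The bounds match for a fixed Byzantine fraction, and their sharp dependence on $\epsilon$ remains open. So do polynomial-time selection for $\epsilon\in[1/3,1/2)$ and the blind floor without condition (10). We have not optimized the constants or the running time, and we have not evaluated the rule experimentally.

## Appendix A: Proof of Lemma 1

The first claim is immediate. For the second, let $\alpha=(1-3\epsilon)/8$.

*Procedure.* Sort the off-diagonal inner products, and divide each gap between consecutive values into $N^2$ equal parts. For each resulting grid point $\tau$, including the endpoints, start from $w=\mathbf 1$ and set
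$$
M_w=\operatorname{diag}(w)^{1/2}\,Y^\tau\operatorname{diag}(w)^{1/2}.
$$
While $M_w\ne0$, take a unit eigenvector $x$ whose eigenvalue $\lambda$ has $|\lambda|=\|M_w\|$. Replace each $w_i$ by $w_i-tx_i^2$, with the largest $t$ that keeps $w\ge0$. Since $x_i=0$ whenever $w_i=0$, each step zeroes a new coordinate.

Among all visited pairs $(\tau,w)$ with $\sum_iw_i\ge(\epsilon+2\alpha)N$, choose one that minimizes $\|M_w\|$. Return $\tau$ and $\mathcal I=\{i:w_i\ge\alpha\}$. Then $|\mathcal I|\ge\sum_iw_i-\alpha N\ge B+\alpha N$.

*A good level.* Let $(\mathcal J,\tau^*)$ attain the minimum $\theta^*$ in (8). The off-diagonal inner products within $\mathcal J$ lie within $\theta^*$ of $\tau^*$. Their mean lies within $\theta^*/(H(H-1))$ of $\tau^*$, and some grid point $\tau$ lies within $2\theta^*/N^2$ of this mean. Hence $\operatorname{disc}(\mathcal J,\tau)\le4\theta^*$.

Grothendieck's factorization theorem [24] gives probability vectors $p,p'$ on $\mathcal J$ such that, for all $x,y\in\mathbb R^{\mathcal J}$,
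$$
|x^\top Y^\tau_{\mathcal J\mathcal J}y|\le2\operatorname{disc}(\mathcal J,\tau)\Big(\sum_ip_ix_i^2\Big)^{1/2}\Big(\sum_ip_i'y_i^2\Big)^{1/2}.
$$
Delete from $\mathcal J$ the indices with $p_i+p_i'>2/(\alpha N)$. The remaining set $\mathcal G$ satisfies $|\mathcal G^c|\le(\epsilon+\alpha)N$ and $\|Y^\tau_{\mathcal G\mathcal G}\|\le b:=16\theta^*/(\alpha N)$.

*The filter at this level.* Suppose $|\lambda|>b/\alpha$. Restricting $\lambda x=M_wx$ to the rows in $\mathcal G$ gives
$$
|\lambda|\,\|x_{\mathcal G}\|\le b\|x_{\mathcal G}\|+|\lambda|\,\|x_{\mathcal G^c}\| .
$$
Thus $\|x_{\mathcal G^c}\|\ge(1-\alpha)\|x_{\mathcal G}\|$, and so $\|x_{\mathcal G^c}\|^2\ge(1-2\alpha)/2$. At most $|\mathcal G^c|$ weight can ever be removed from $\mathcal G^c$. At the first iterate with $\|M_w\|\le b/\alpha$, the total removed weight is therefore at most
$$
\frac{2(\epsilon+\alpha)N}{1-2\alpha}\le(2\epsilon+5\alpha)N=(1-\epsilon-3\alpha)N .
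$$
This iterate is eligible, so the chosen pair also has $\|M_w\|\le b/\alpha$. For the returned pair,
$$
\operatorname{disc}(\mathcal I,\tau)\le N\|Y^\tau_{\mathcal I\mathcal I}\|\le N\|M_w\|/\alpha\le16\theta^*/\alpha^3. \qquad\blacksquare
$$

## Appendix B: Proof of Theorem 1

Write $r=\|\mu\|$, $\varsigma=\|\Sigma\|^{1/2}$, and $\|X\|_{L^2}=(\mathbb EX^2)^{1/2}$. Let $\chi_n$ be independent uniform signs.

**Lemma 2.** For a fixed $\mathcal T\subseteq\mathcal H$ and a fixed compact set $\mathcal U\subset\mathbb R^d$,
$$
\Big\|\sup_{u\in\mathcal U}\sum_{n\in\mathcal T}|\langle u,\xi_n\rangle|\Big\|_{L^2}
\le N\sup_{u\in\mathcal U}\|\Sigma^{1/2}u\|
+4\Big\|\sup_{u\in\mathcal U}\Big|\Big\langle u,\sum_{n\in\mathcal T}\chi_n\xi_n\Big\rangle\Big|\Big\|_{L^2}.
\tag{12}
$$
In particular, for a fixed symmetric matrix $M$, the variable $Z(M)=\sup_{\|v\|\le1}\sum_{n\in\mathcal H}|\langle Mv,\xi_n\rangle|$ satisfies
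$$
\|Z(M)\|_{L^2}\le N\|M\Sigma M\|^{1/2}+4\sqrt{N\operatorname{tr}(M\Sigma M)} .
\tag{13}
$$

*Proof.* By the Cauchy–Schwarz inequality, $\sum_n\mathbb E|\langle u,\xi_n\rangle|\le N\|\Sigma^{1/2}u\|$. For the centered sum, symmetrization and the contraction principle [23, Lemma 6.3 and Theorem 4.12] each cost a factor of 2. This proves (12). For (13), use $\mathbb E\|M\sum_n\chi_n\xi_n\|^2\le N\operatorname{tr}(M\Sigma M)$. ∎

**Lemma 3.** The honest discrepancy $\theta=\operatorname{disc}(\mathcal H,r^2)$ satisfies $\|\theta\|_{L^2}\le N^2(2r\varsigma+32\Lambda_F)$.

*Proof.* For distinct honest $i,j$,
$$
\langle g_i,g_j\rangle-r^2=\langle\mu,\xi_i\rangle+\langle\mu,\xi_j\rangle+\langle\xi_i,\xi_j\rangle .
$$
The first two terms contribute at most $2N\sum_i|\langle\mu,\xi_i\rangle|$, whose $L^2$ norm is at most $2N^2r\varsigma$.

For the third term, let $\mathcal P$ be a uniformly random subset of $\mathcal H$. Each ordered pair $i\ne j$ has $i\in\mathcal P$ and $j\notin\mathcal P$ with probability $1/4$. The contribution is thus at most $4\mathbb E_{\mathcal P}X_{\mathcal P}$, where
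$$
X_{\mathcal P}=\sup_{u\in\mathcal U}\sum_{j\in\mathcal H\setminus\mathcal P}|\langle u,\xi_j\rangle|,\qquad
\mathcal U=\Big\{\sum_{i\in\mathcal P}x_i\xi_i:|x_i|\le1\Big\}.
$$
Fix $\mathcal P$, and apply (12) conditionally on $(\xi_i)_{i\in\mathcal P}$. The first supremum on its right-hand side is at most $Z(\Sigma^{1/2})$. By (13), this has $L^2$ norm at most $N\|\Sigma\|+4\sqrt N\|\Sigma\|_F$.

The second supremum equals $\sum_{i\in\mathcal P}|\langle\xi_i,\sum_{j\in\mathcal H\setminus\mathcal P}\chi_j\xi_j\rangle|$. By independence, its second moment is at most
$$
N\sum_{i\in\mathcal P}\sum_{j\in\mathcal H\setminus\mathcal P}\operatorname{tr}\big(\mathbb E[\xi_i\xi_i^\top]\,\mathbb E[\xi_j\xi_j^\top]\big)\le N^3\|\Sigma\|_F^2 .
$$
Hence $\|X_{\mathcal P}\|_{L^2}\le N^2\|\Sigma\|+8N^{3/2}\|\Sigma\|_F\le8N^2\Lambda_F$. ∎

**Step 1: The selected level.** The set $\mathcal T=\mathcal I\cap\mathcal H$ has at least $m$ elements. Summing the off-diagonal entries over $\mathcal T$ at the levels $\tau$ and $r^2$, and using (8), gives
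$$
|\tau-r^2|\,m(m-1)\le(C_0+1)\theta .
$$
Since $m(m-1)\ge\alpha^2N^2/2$, we obtain
$$
D:=\operatorname{disc}(\mathcal I,r^2)\le C\theta,\qquad
\|D\|_{L^2}\le CN^2(r\varsigma+\Lambda_F).
\tag{14}
$$

**Step 2: The second moment.** Since $|\mathcal T|\ge m$, the choice of $\mathcal S$ gives $\sum_{n\in\mathcal S}\|g_n\|^2\le\sum_{n\in\mathcal H}\|g_n\|^2$. Therefore, every $\mathcal S'\subseteq\mathcal S$ satisfies
$$
\Big\|\sum_{n\in\mathcal S'}g_n\Big\|^2\le W^2:=m^2r^2+D+\sum_{n\in\mathcal H}\|g_n\|^2 .
\tag{15}
$$
By (14) and Assumption 2, $\mathbb EW^2\le CN^2(r^2+\Lambda_{\rm tr})$. Taking $\mathcal S'=\mathcal S$ proves (4).

**Step 3: The Byzantine contribution.** For $\mathcal R\subseteq\mathcal B$, define
$$
u_{\mathcal R}=\sum_{n\in\mathcal R}g_n,\qquad y_{\mathcal R}=\langle u_{\mathcal R},\mu\rangle-|\mathcal R|r^2 .
$$
Write $u,y$ for their values at $\mathcal R=\mathcal S\cap\mathcal B$. Then $m(\langle A,\mu\rangle-r^2)=y+\sum_{n\in\mathcal S\cap\mathcal H}\langle\mu,\xi_n\rangle$, so
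$$
\mathbb E\big|\langle A,\mu\rangle-r^2\big|\le Cr\varsigma+\mathbb E|y|/m .
\tag{16}
$$
The sets $\mathcal S\cap\mathcal B$ and $\mathcal T$ are disjoint subsets of $\mathcal I$. By (7),
$$
\sum_{n\in\mathcal T}|y+\langle u,\xi_n\rangle|
=\sum_{n\in\mathcal T}\Big|\sum_{i\in\mathcal S\cap\mathcal B}\big(\langle g_i,g_n\rangle-r^2\big)\Big|\le D .
\tag{17}
$$

*Case (a).* By (15) and (17), $m|y|\le D+WZ(I_d)$. By (13), $\|Z(I_d)\|_{L^2}\le5N\sqrt{\Lambda_{\rm tr}}$. The Cauchy–Schwarz inequality bounds (16) by $C(r\sqrt{\Lambda_{\rm tr}}+\Lambda_{\rm tr})$.

*Case (b).* Let $\Pi$ be the orthogonal projection onto the span of all Byzantine messages. Since $u=\Pi u$, we have $m|y|\le D+WZ(\Pi)$. The matrix $\Pi$ is independent of the honest noise, and $\operatorname{tr}(\Pi\Sigma\Pi)\le N\varsigma^2$. Applying (13) conditionally gives $\|Z(\Pi)\|_{L^2}\le5N\varsigma$. Thus (16) is at most $C(r\varsigma+\Lambda_{\rm gm})$.

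*Case (c).* Condition on the Byzantine messages, and define
$$
\Gamma=\min_{\mathcal R\subseteq\mathcal B:\ y_{\mathcal R}\ne0}\ \ \min_{\mathcal T'\subseteq\mathcal H:\ |\mathcal T'|=m}\
\frac1{m|y_{\mathcal R}|}\sum_{n\in\mathcal T'}|y_{\mathcal R}+\langle u_{\mathcal R},\xi_n\rangle|,
$$
with $\min\emptyset=\infty$. If $\Gamma\le t$, then for some $\mathcal R$ at least $m/2$ honest workers have $|y_{\mathcal R}+\langle u_{\mathcal R},\xi_n\rangle|\le2t|y_{\mathcal R}|$. Set $t_0=4^{-1/\alpha}/(2\kappa)$. For $t\le t_0$, independence, (2), and a union bound give
$$
\mathbb P(\Gamma\le t)\le2^B\,2^H(2\kappa t)^{m/2}\le(t/t_0)^{m/2}\le(t/t_0)^3 .
$$
Integrating the tail gives $\mathbb E\Gamma^{-2}\le3/t_0^2$. By (17), $m|y|\le D/\Gamma$. The Cauchy–Schwarz inequality and (14) then bound (16) by $C(r\varsigma+\Lambda_F)$.

In each case, Young's inequality bounds (16) by $r^2/2+C\Lambda$. This is (3) with $\rho=1/2$. ∎

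## Appendix C: Proof of Theorem 2

Replacing a randomized rule by its conditional mean given the messages preserves (3)–(4), so we take $A$ deterministic. Densities and inverses are taken on the range of $\Sigma$. We use the Chernoff bound
$$
\mathbb P(\operatorname{Bin}(N,p)>B)\le\delta:=e^{-B/6}\qquad\text{for }p\le\epsilon/2,
\tag{18}
$$
and take $N$ large enough that $\delta\le1/2$.

### 1) The operator norm

This is the classical two-point argument; see [25]. Let $e$ be a unit top eigenvector of $\Sigma$, and let $r=\epsilon\|\Sigma\|^{1/2}/2$. By Pinsker's inequality, the densities $\varphi_\pm$ of $\mathcal N(\pm re,\Sigma)$ are within total variation $\epsilon/2$. The density proportional to $\max(\varphi_+,\varphi_-)$ can therefore be written as $(1-p)\varphi_\pm+p\psi_\pm$ for either sign, with densities $\psi_\pm$ and $p\le\epsilon/2$.

Draw $N$ independent messages from this mixture, and condition on at most $B$ of them coming from $\psi_\pm$. The resulting laws $P_\pm$ are mixtures of blind Gaussian inputs with $\mu=\pm re$. They are within total variation $2\delta$ of each other.

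If $\nu^2\le r^2/2$, then (3), (4), and the Cauchy–Schwarz inequality give
$$
\rho r\le\int\langle A,e\rangle\,d(P_+-P_-)\le\sqrt{8\delta(c_1r^2+c_2)} .
$$
By (10), this implies $1\le32\epsilon^{-2}N^q\delta$, which fails for large $N$. Hence
$$
\nu^2\ge\epsilon^2\|\Sigma\|/8 .
\tag{19}
$$

### 2) The Frobenius norm

Set
$$
F=\|\Sigma\|_F,\qquad J=q+2,\qquad R^2=\frac{F}{4\sqrt N},\qquad r=\frac{\epsilon R}{8J}.
$$

*Moment matching.* We construct a law $Q$ on $[-R,R]$ with $Q(\{r\})\ge1-\epsilon/2$ whose odd moments of order below $2J$ vanish. Let $p$ be an odd polynomial of degree below $2J$. Bernstein's inequality for the trigonometric polynomial $p(R\sin\vartheta)$ gives
$$
|p(r)|\le2J\arcsin(r/R)\max_{[-R,R]}|p|\le\frac\epsilon2\max_{[-R,R]}|p| .
$$
By the Hahn–Banach and Riesz theorems, the functional $p\mapsto-p(r)$ is represented by a signed measure on $[-R,R]$ of total variation norm at most $\epsilon/2$. Replace its negative part by the reflection of that part, taken with positive sign. This gives a positive measure $Q'$ of mass at most $\epsilon/2$ with the same odd moments. Let $Q$ be the normalized sum of $Q'$ and the unit mass at $r$.

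*The inputs.* Work in an eigenbasis of $\Sigma$, with eigenvalues $s_i$. Let $v$ be the unit vector with coordinates $\chi_is_i/F$, where the $\chi_i$ are independent uniform signs. Independently, let $a\sim Q^{\otimes N}$. Given $(a,v)$, the messages are independent with $g_n\sim\mathcal N(a_nv,\Sigma)$.

Let $\mathcal O$ be the event that more than $B$ coordinates of $a$ differ from $r$. By (18), $\mathbb P(\mathcal O)\le\delta$. For $a\notin\mathcal O$, the messages form a blind Gaussian input with $\mu=rv$.

Let $\mathbb E_0$ denote expectation for i.i.d. $\mathcal N(0,\Sigma)$ messages, and let $\mathcal L_{a,v}$ be the likelihood ratio with respect to that law. Define
$$
h=\mathbb E_{a,v}[v\,\mathcal L_{a,v}],\qquad h_{\mathcal O}=\mathbb E_{a,v}[\mathbf 1_{\mathcal O}\,v\,\mathcal L_{a,v}].
$$
Suppose $\nu^2\le r^2/2$. Average (3) over $v$ and $a\notin\mathcal O$, and use $\mathbb E_0\|A\|^2\le c_2$. This yields
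$$
\frac{\rho r}{4}\le\mathbb E_0\langle A,h-h_{\mathcal O}\rangle
\le\sqrt{2c_2\big(\mathbb E_0\|h\|^2+\mathbb E_0\|h_{\mathcal O}\|^2\big)} .
\tag{20}
$$

*Second moments.* Let $(a',v')$ be an independent copy of $(a,v)$, and let $t=v^\top\Sigma^{-1}v'$. Then
$$
\mathbb E_0[\mathcal L_{a,v}\mathcal L_{a',v'}]=e^{t\langle a,a'\rangle}.
$$
The variable $z=Ft=\sum_i\chi_i\chi_i's_i/F$ is a Rademacher sum of unit variance. Hence $\mathbb Ee^{bz^2}\le(1-2b)^{-1/2}$ for $0\le b<1/2$.

Put $x=R^2|t|=|z|/(4\sqrt N)$ and
$$
\Phi(t)=\mathbb E_{a,a'}e^{ta_1a_1'}=\sum_{j\ge0}\frac{(\mathbb Ea_1^j)^2t^j}{j!}.
$$
The product $a_1a_1'$ has mean zero and is bounded by $R^2$, so Hoeffding's lemma gives $\Phi(\pm t)\le e^{x^2/2}$. The vanishing odd moments give
$$
|\Phi(t)-\Phi(-t)|\le\frac{2x^{2J+1}}{(2J+1)!}\cosh x\le\frac{2x^{2J+1}}{(2J+1)!}e^{x^2/2}.
$$
Using the symmetry $v'\mapsto-v'$ and $|\langle v,v'\rangle|\le1$, we obtain
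$$
\begin{aligned}
\mathbb E_0\|h\|^2
&=\tfrac12\,\mathbb E\big[\langle v,v'\rangle\big(\Phi(t)^N-\Phi(-t)^N\big)\big]\\
&\le N^{1/2-J}\,\mathbb E\Big[\frac{(|z|/4)^{2J+1}}{(2J+1)!}e^{z^2/32}\Big]
\le2N^{1/2-J}.
\end{aligned}
$$
The last step bounds the fraction by $e^{|z|/4}\le e^{1/8+z^2/8}$. By the Cauchy–Schwarz inequality,
$$
\mathbb E_0\|h_{\mathcal O}\|^2\le\mathbb P(\mathcal O)\sqrt{\mathbb E\,\Phi(2t)^N}\le\delta\sqrt{\mathbb Ee^{z^2/8}}\le2\delta .
$$

Now (20) gives $\rho^2r^2\le64c_2(N^{1/2-J}+\delta)$. Since $c_2\le\rho^2N^qF$ by (10), it follows that
$$
\frac{\epsilon^2}{2^{14}J^2}\le\frac1N+N^{q+1/2}e^{-\epsilon N/6},
$$
which fails for large $N$. Thus $\nu^2\ge\epsilon^2F/(512J^2\sqrt N)$. Together with (19), this proves (a).

### 3) The trace

Choose $\mathcal B$ uniformly among the sets of size $B$. Independently, draw $\mu\sim\mathcal N(0,\frac{B}{NH}\Sigma)$. The Byzantine workers draw i.i.d. vectors $\zeta_n\sim\mathcal N(0,\Sigma)$ and send
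$$
g_n=\bar g_{\mathcal H}-\frac\mu\epsilon+\zeta_n-\bar\zeta_{\mathcal B},\qquad n\in\mathcal B,
\tag{21}
$$
where bars denote averages. Given $\mathcal B$, the messages are determined by four independent components:

- the honest residuals $\xi_n-\bar\xi_{\mathcal H}$;
- the Byzantine residuals $\zeta_n-\bar\zeta_{\mathcal B}$;
- the contrast $\bar g_{\mathcal H}-\bar g_{\mathcal B}=\mu/\epsilon\sim\mathcal N(0,(\frac1H+\frac1B)\Sigma)$;
- the overall mean $\bar g=\bar\xi_{\mathcal H}\sim\mathcal N(0,\Sigma/H)$.

The first three have the same joint law as they would for $N$ i.i.d. $\mathcal N(0,\Sigma)$ vectors. Hence $(g_n-\bar g)_n$ is distributed as a centered i.i.d. sample, independent of $\bar g$. In particular, the messages are independent of $\mathcal B$.

For fixed messages, $\epsilon(\bar g_{\mathcal H}-\bar g_{\mathcal B})$ averages to zero over $\mathcal B$. Therefore,
$$
\mathbb E[\mu\mid g_1,\dots,g_N]=0,\qquad\mathbb E\langle A,\mu\rangle=0,
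\tag{22}
$$
where integrability follows from (4). If (3) holds for all $\mu$, averaging it gives $\nu^2\ge\bar r^2:=\mathbb E\|\mu\|^2=\frac B{NH}\operatorname{tr}\Sigma$. This is (11).

It remains to prove (b). If $\operatorname{tr}\Sigma\le N\|\Sigma\|$, it follows from (19). Otherwise $\bar r^2\ge\epsilon\|\Sigma\|$. Suppose $\nu^2\le\bar r^2/2$. The lower-tail bound for weighted chi-square sums [26, Lemma 1] gives
$$
\mathbb P(\|\mu\|\le\nu)\le\exp\left(-\frac{(\operatorname{tr}\Sigma)^2}{16F^2}\right)\le e^{-N/16}.
$$
Use (4) on this event and (3) on its complement. By (22) and (10),
$$
0\ge\frac{\rho\bar r^2}{2}-e^{-N/16}\,\bar r\sqrt{c_1\bar r^2+c_2}
\ge\rho\bar r^2\Big(\frac12-e^{-N/16}\sqrt{N^q/\epsilon}\Big),
$$
which fails for large $N$. Hence $\nu^2\ge\bar r^2/2\ge\epsilon\Lambda_{\rm tr}/4$. ∎

## Appendix D: Proof of Theorem 3

Let $\xi_1,\dots,\xi_N$ be i.i.d. $\mathcal N(0,\Sigma)$. By equivariance, $A(\xi)-\bar\xi$ depends only on the residuals $\xi_n-\bar\xi$ and the randomness of the rule. It is therefore independent of $\bar\xi$, and
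$$
\sum_{n=1}^N\mathbb E\langle\xi_n,A(\xi)\rangle=N\,\mathbb E\|\bar\xi\|^2=\operatorname{tr}\Sigma .
$$
Let $\mathcal B$ index the $B$ largest summands, and set $b(\xi_{\mathcal B})=\mathbb E[A(\xi)\mid\xi_{\mathcal B}]$. Then
$$
\epsilon\operatorname{tr}\Sigma\le\mathbb E\Big\langle\sum_{n\in\mathcal B}\xi_n,\,b(\xi_{\mathcal B})\Big\rangle
\le\sqrt{B\operatorname{tr}\Sigma}\,\sqrt{\mathbb E\|b(\xi_{\mathcal B})\|^2}.
$$
Hence some fixed $z=(z_n)_{n\in\mathcal B}$ has $\|b(z)\|^2\ge\epsilon\operatorname{tr}\Sigma/N$. Take $\mu=-b(z)$, and let each Byzantine worker $n$ send $\mu+z_n$. Equivariance gives $\mathbb EA=\mu+b(z)=0$. ∎

## Appendix E: Proof of Proposition 1

Fix a Gaussian input with $\mu=rv$, where $\|v\|=1$ and $r>\nu$. Let $a=\langle\mathbb EA,v\rangle$. Take $f(x)=\varphi(\langle v,x\rangle)$, where $\varphi(t)=Lt^2/2$ for $|t|\le r/L$ and $\varphi(t)=r|t|-r^2/(2L)$ otherwise. Start from $x_0=(r/L+\ell)v$ with $\ell>0$, so that $\Delta=r\ell+r^2/(2L)$.

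As long as $\langle v,x_0-x_k\rangle<\ell$, the gradient equals $\mu$, and the adversaries repeat the fixed attack independently. Until then, the values $\langle v,A_k\rangle$ can be coupled with an i.i.d. sequence of mean $a$. Let $S_j$ be the sum of its first $j$ terms. Unrolling (5) gives, for $k\le K$ up to the exit time,
$$
\langle v,x_0-x_k\rangle=\eta\Big(S_k+\sum_{i=1}^k\beta^iS_{k-i+1}\Big)\le\frac\eta{1-\beta}\max_{0\le j\le K}S_j .
$$

Choose $T>0$ with $Ta<\ell$, and set $\eta=(1-\beta)T/K$. As $K\to\infty$, the law of large numbers shows that the right-hand side tends to $T\max(a,0)<\ell$. With probability tending to one, all $K$ gradients therefore have norm $r$. The assumed guarantee yields
$$
r^2\le\frac{\Delta}{\rho T}+\nu^2 .
$$
If $a\le0$, letting $T\to\infty$ contradicts $r>\nu$. Thus $a>0$. Letting $T\uparrow\ell/a$ and then $\ell\to\infty$ gives $ra\ge\rho(r^2-\nu^2)$. ∎

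## Appendix F: Proof of Theorem 4

*Upper bound.* Minimize (7) over $\tau$ and over the sets $\mathcal I$ that contain $H$ messages from each round. Return the average of the $m=N-2B$ shortest first-round messages in $\mathcal I$.

Lemmas 2 and 3 apply to the $2H$ honest messages, with $2N$ in place of $N$. The set $\mathcal I$ contains at least $m$ honest messages from each round. Hence Steps 1–3 of Appendix B hold with $\mathcal T$ equal to the honest second-round part of $\mathcal I$.

The vector $u$ is now a sum of first-round Byzantine messages, and all these messages are independent of the second-round honest noise. Define $\Pi$ and the sets $\mathcal R$ from the first-round Byzantine messages, and define $Z$ and $\Gamma$ using the second-round honest noise. Cases (b) and (c) then apply unchanged.

*Lower bound.* From any two-round rule for covariance $\Sigma$, construct a randomized one-round rule for covariance $\Sigma/2$. Given $g_1,\dots,g_N$, draw independent $\zeta_n\sim\mathcal N(0,\Sigma/2)$, and feed the two-round rule the rounds $(g_n+\zeta_n)_n$ and $(g_n-\zeta_n)_n$.

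The honest messages become independent $\mathcal N(\mu,\Sigma)$ vectors, and a blind attack remains blind. The new rule therefore inherits (3)–(4). Theorem 2(a), with $q+1$ in place of $q$, completes the proof. ∎
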